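# Accelerating Tseng's Splitting Algorithm without Lipschitz Continuity: A Sharp Threshold for Sectorial Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex minimization and in general monotone inclusions, the costs of smoothness and nonsmoothness simply add. We show that this fails for sectorial operators of every intermediate angle $0<\varphi<\pi/2$. Consider a sectorial inclusion whose forward operator is continuous, $\mu$-strongly monotone, and satisfies $\|Fx-Fy\|\le L\|x-y\|+M$. Put $p=2-2\varphi/\pi$, $\kappa=L/\mu$, and $(M/(\mu\varepsilon))^2=\kappa^\sigma$. We present an inertial version of Tseng's algorithm with a linesearch, and we prove lower bounds for all deterministic methods in infinite dimension. The error can be reduced from $3\varepsilon$ to $\varepsilon$ with $\kappa^{1/p+o(1)}$ evaluations of $F$ if and only if $\sigma\le1-1/p$, whereas additivity would allow $\sigma\le1/p$. For $\nu$-Hölder sectorial operators without strong monotonicity, the optimal exponent of the residual exceeds $(1+\nu)/2$ whenever $\nu>e^{-\pi\cot\varphi}$. As $\nu\uparrow1$, it equals $(1+3\nu)/2-(1+\nu)\varphi/\pi+(1-\nu)^{2+o(1)}$.

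## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space. Many models in image recovery and learning lead to the inclusion

$$0\in F(k)+B(k),\tag{1}$$

where $F:H\to H$ is monotone and continuous and $B$ is maximal monotone. The choice $F=\nabla f$, $B=\partial g$ gives the minimization of $f+g$, for which forward-backward splitting [1] and its inertial version FISTA [2] are standard. Tseng's method [3],

$$y^n=(I+\alpha B)^{-1}(k^n-\alpha Fk^n),\qquad k^{n+1}=y^n+\alpha(Fk^n-Fy^n),\tag{2}$$

also applies when $F$ is not a gradient.

Bello Cruz and Nghia [4] and Salzo [5] used linesearches to replace Lipschitz continuity of $\nabla f$ by uniform continuity. In 2022, Kankam, Cholamjiak, and Cholamjiak [6] combined inertia with two steps of the form (2) that share one linesearch. They proved weak convergence for summable inertial parameters and step sizes bounded away from zero. Their work raises the question of how much inertia can speed up Tseng's method when $F$ is not Lipschitz.

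We measure the failure of Lipschitz continuity by the condition

$$\|Fx-Fy\|\le L\|x-y\|+M\qquad(x,y\in H).\tag{3}$$

A uniformly continuous $F$ satisfies (3) for every $M>0$ and some $L$. When $F$ is $\mu$-strongly monotone and the target error is $\varepsilon$, we write

$$\kappa=L/\mu,\qquad m=M/(\mu\varepsilon).$$

Up to logarithms, restarting the methods of Lan [7] and of Juditsky, Nemirovski, and Tauvel [8] gives the complexities

$$\sqrt\kappa+m^2\quad\text{(minimization)},\qquad \kappa+m^2\quad\text{(monotone operators)}.\tag{4}$$

Each is the sum of a smooth and a nonsmooth complexity [9]. For $\nu$-Hölder operators, the corresponding rates are $N^{-(1+3\nu)/2}$ in the objective [10] and $N^{-(1+\nu)/2}$ in the gap [11]. Both exponents are affine in $\nu$. Recent rates for Tseng's method with Hölder operators appear in [12].

We study the operators between these two cases.

**Definition 1.** Let $0<\varphi<\pi/2$. A continuous operator $F$ is *$\varphi$-sectorial* if, for all $x,u,w\in H$ and $e(t)=u\cos t+w\sin t$,

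$$\int_0^{2\pi}\langle F(x+e(t)),\,e(t)+\cot\varphi\;e'(t)\rangle\,dt\ge0.\tag{5}$$

For $F$ of class $C^1$, this is equivalent to

$$|\langle Du,w\rangle-\langle Dw,u\rangle|\le\tan\varphi\,(\langle Du,u\rangle+\langle Dw,w\rangle)\tag{6}$$

for every Jacobian $D=F'(x)$. In other words, the numerical range of $D$ lies in the sector of half-angle $\varphi$. Taylor's formula gives one implication. For the other, apply the divergence theorem on the unit disc to $(\langle V,u+w\cot\varphi\rangle,\langle V,w-u\cot\varphi\rangle)$, where $V=F(x+t_1u+t_2w)$.

Condition (5) is preserved by sums, translations, the maps $F\mapsto T^*FT$, mollification, and locally uniform limits. A continuous $\ell$-cyclically monotone operator with $\ell\ge3$ is $\pi/\ell$-sectorial: average its cyclic inequality over the polygons $x+e(t-2\pi j/\ell)$. For linear maps this connection goes back to Asplund [13]. In particular, continuous gradients of convex functions are sectorial for every $\varphi$.

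For linear equations, the effect of the spectral region on the rate is classical [14], and Azizian et al. [15] derived local rates for nonlinear games from it. The global methods of [16, 17] evaluate a gradient part and a monotone remainder separately. We use only values of $F$.

Our main result, Theorem 8, determines at the level of exponents how much nonsmoothness full acceleration can tolerate. It shows that there is no additive analogue of (4) for any $0<\varphi<\pi/2$. Theorem 9 gives the consequences for Hölder operators. A related conflict between acceleration and oracle errors in convex minimization is studied in [18].

The upper bound uses the multiplier approach of [19, 20], with a multiplier obtained from a nonsymmetric Caffarelli–Silvestre extension [21, 22]. The lower bound uses a resisting oracle [9, 23] for a nonlinear operator. We prove that this operator is sectorial by subtracting a holomorphic term, in the spirit of Pichorides [24].

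## 2. Main Theorem

We assume the following.

(A1) $F$ is continuous, $\varphi$-sectorial, $\mu$-strongly monotone, and satisfies (3).

(A2) $B$ is maximal monotone, and each Yosida approximation $B_\lambda=(B^{-1}+\lambda I)^{-1}$ is $\varphi$-sectorial.

Assumption (A2) holds for $B=\partial g$. It also holds for every $\ell$-cyclically monotone maximal monotone $B$ with $\pi/\ell\le\varphi$. Let $k_*$ be the unique solution of (1).

For $0<a<1$, put $\tau=(1-a)\cot\varphi$ and

$$s(a)=\frac2\pi\arctan\Big(\tan\frac{\pi a}2\,\tanh\frac{\pi\tau}2\Big).\tag{7}$$

With $p=2-2\varphi/\pi$, Taylor expansion gives

$$s(a)=p-1+O((1-a)^2)\ \ (a\to1),\qquad s(a)\sim a\tanh\frac{\pi\cot\varphi}2\ \ (a\to0).\tag{8}$$

Fix $a$ and $0<s<s(a)$. In this section, $c$ and $C$ denote positive constants depending only on $\varphi,a,s$.

**Algorithm 1.** Fractional inertial forward-backward-forward algorithm.

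Initialization: choose $\theta,\delta\in(0,1/2]$, $k^1\in H$, $\varepsilon>0$, and $R\ge\max\{\varepsilon,\|k^1-k_*\|\}$. Set $\gamma=1$.

Iterative step: define

$$\alpha=\frac{\gamma^{1+s}}{\delta\mu},\quad \rho=\delta\varepsilon\gamma^{(1+s+a)/2},\quad N=\Big\lceil\frac1\gamma\log\frac R\rho\Big\rceil,\quad \theta_j=\theta\binom{j+s-1}{j}e^{-2\gamma j}.$$

Perform the following steps for $n=1,\dots,N$.

Step 1. Compute the inertial point

$$x^n=k^n+\sum_{j=1}^{n-1}\theta_j\,(k^{n-j+1}-x^{n-j}).$$

Step 2. Compute

$$y^n=(I+\alpha B)^{-1}(x^n-\alpha Fx^n),\qquad k^{n+1}=y^n+\alpha(Fx^n-Fy^n).$$

Step 3. If the test

$$\alpha\|Fx^n-Fy^n\|\le\delta\|x^n-y^n\|+\rho\tag{9}$$

fails, halve $\gamma$ and restart the iterative step from $k^1$.

Return $y^N$ when all $N$ tests of a run succeed.

As in [6], several steps share one linesearch. Neither $L$ nor $M$ is used.

Our first lemma replaces the subgradient inequality. For $l\ge1$, define

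$$w_{-l}=\int_0^1\!\!\int_0^1(l+t-t')^{-1-a}\,dt\,dt',\qquad w_l=e^{\pi\tau}w_{-l}.$$

**Lemma 2.** *Let $F$ be continuous and $\varphi$-sectorial, with $F(0)=0$. Every finitely supported sequence $(x_n)_{n\in\mathbb Z}$ satisfies*

$$\sum_n\sum_{l\ne0}w_l\langle Fx_n,x_n-x_{n-l}\rangle\ge0.\tag{10}$$

*Proof.* Compress $F$ to the span of the $x_n$, mollify, and subtract the value at $0$. This reduces the claim to a smooth $F$ in finite dimension.

On the half-plane $(t,y)=(r\cos\vartheta,r\sin\vartheta)$, $0<\vartheta<\pi$, put

$$K=c_Kr^{-1}(\sin\vartheta)^ae^{\tau\vartheta},$$

where $c_K$ is chosen so that $\int K(t,y)\,dt=1$. Then

$$\Delta K+\frac{(1-a)K_y+\tau K_t}{y}=0.\tag{11}$$

Indeed, with $g=a\cot\vartheta+\tau$, equation (11) is the identity

$$g'+g^2+((1-a)\cot\vartheta-\tau)g+a-\tau\cot\vartheta=0.$$

We also have $K\le Cy^ar^{-1-a}$ and $|\nabla K|\le CK/y$.

Let $x(t)$ be a smooth compactly supported curve. Put $X=K(\cdot,y)*x$ and $V=F(X)$. By (11), the field

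$$y^{1-a}\big(\langle V,X_t-\cot\varphi\,X_y\rangle,\ \langle V,X_y+\cot\varphi\,X_t\rangle\big)$$

has divergence

$$y^{1-a}\big[\langle V_t,X_t\rangle+\langle V_y,X_y\rangle+\cot\varphi\,(\langle V_y,X_t\rangle-\langle V_t,X_y\rangle)\big].$$

This is nonnegative by (6). The field is $O(r^{-2-a})$ at infinity, so its second component has a nonpositive integral on every horizontal line.

Put $\Omega(t)=t^{-1-a}$ for $t>0$ and $\Omega(t)=e^{\pi\tau}|t|^{-1-a}$ for $t<0$. As $y\downarrow0$, we have $y^{1-a}X_t\to0$ and $y^{1-a}K_y\to ac_K\Omega$, with $|y^{1-a}K_y|\le C|t|^{-1-a}$. Since $\int K_y\,dt=0$, dominated convergence gives

$$\int\Big\langle Fx(t),\int(x(t)-x(t-t'))\,\Omega(t')\,dt'\Big\rangle dt\ge0.$$

Reversing time, we may replace $\Omega(t')$ by $\Omega(-t')$.

Now apply this inequality to mollifications of the step function equal to $x_n$ on $[n,n+1)$. Because $a<1$, the inner integral belongs to $L^1$ for this step function. It also commutes with mollification. Passing to the limit gives (10). □

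Write $z=e^{-i\omega}$. We identify a function of $\omega\in[-\pi,\pi]$ with the convolution operator on $\ell^2(\mathbb Z;H)$ that has this symbol, so $z$ is the unit delay. For $0<\gamma\le1$, put

$$\Lambda=\gamma^a+\sum_{l\neq0}w_l(1-e^{-\gamma|l|}z^l).$$

**Lemma 3.** *Let $v^n\in\alpha(F+B)y^n$ for $1\le n\le N$. There is a unique $u\in\ell^2(\mathbb Z;H)$ with*

$$u_n=0\ \ (n\le0),\qquad u_n=e^{\gamma n}(y^n-k_*)\ \ (1\le n\le N),\qquad(\Lambda u)_n=0\ \ (n>N).$$

*It satisfies*

$$\sum_{n=1}^N\langle e^{\gamma n}v^n,(\Lambda u)_n\rangle\ge\alpha\mu\gamma^a\|u\|^2.\tag{12}$$

*Proof.* Since $\operatorname{Re}\Lambda\ge\gamma^a$, the Lax–Milgram theorem gives a unique $u$, which depends continuously on $u_1,\dots,u_N$. It is the limit, as $T\to\infty$, of the Galerkin solutions supported on $[1,T]$ that satisfy $(\Lambda u)_n=0$ for $N<n\le T$.

First let $B=0$, and translate so that $k_*=0$. Given a finitely supported $x$, apply (10) to $(x_n\mathbf 1_{n\ge j})_n$. Multiply by $e^{2\gamma j}-e^{2\gamma(j-1)}$ and sum over $j\in\mathbb Z$. The term $\langle Fx_n,x_{n-l}\rangle$ acquires the factor $e^{2\gamma\min(n,n-l)}$. Adding the strong monotonicity inequalities, we obtain, with $\tilde x_n=e^{\gamma n}x_n$,

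$$\sum_n\langle e^{\gamma n}Fx_n,(\Lambda\tilde x)_n\rangle\ge\mu\gamma^a\|\tilde x\|^2.$$

When $\tilde x$ is a Galerkin solution, only the terms $1\le n\le N$ remain. Letting $T\to\infty$ proves (12).

For general $B$, recall that $b\in By$ implies $B_\lambda(y+\lambda b)=b$. Hence the pairs $(y^n,v^n)$ and $(k_*,0)$ are limits, as $\lambda\downarrow0$, of pairs in the graph of $\alpha(F+B_\lambda)$. Apply the first case to this operator, after subtracting its value at the approximation of $k_*$. Both sides of (12) are continuous in the pairs, so we may let $\lambda\downarrow0$. □

Next, put

$$d=\gamma+|\omega|,\qquad S=1-\theta+\theta(1-e^{-\gamma}z)^{-s},\qquad\Pi=(1-e^\gamma z)/S.$$

Since $\operatorname{Re}S>0$ for $|z|<e^\gamma$, the operators $S^{-1}$ and $\Pi$ are bounded and causal.

**Lemma 4.** *There is $\theta\in(0,1/2]$ such that, for all $\gamma\in(0,1]$,*

$$|\Lambda|\le Cd^a,\quad|S^{-1}|\le Cd^s,\quad|\Pi|\le Cd^{1+s},\quad\operatorname{Re}(\overline\Pi\Lambda)\ge cd^{1+s+a}-C\gamma^{1+s+a}.$$

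*Proof.* By conjugation and continuity, we may take $0<\omega\le\pi$. Let $\Sigma=\sum_{l\ge1}w_{-l}(1-z^l)$, which has positive real part.

The Laplace representation of $t^{-1-a}$ shows that $(w_{-l})$ is a positive mixture of geometric sequences. Since $\sum_lq^l\sin l\omega\ge0$ for $0<q<1$, it follows that $\operatorname{Im}\Sigma\ge0$. Riemann sums give $\Sigma\sim c\,\omega^ae^{i\pi a/2}$ as $\omega\downarrow0$.

Consequently,

$$\Lambda_0:=\sum_{l\ne0}w_l(1-z^l)=(e^{\pi\tau}+1)\operatorname{Re}\Sigma+i(e^{\pi\tau}-1)\operatorname{Im}\Sigma$$

satisfies $|\Lambda_0|\asymp\omega^a$ and $0\le\arg\Lambda_0\le\pi/2-c$. Its argument tends to $\pi s(a)/2$ as $\omega\downarrow0$. Moreover, $|\Lambda-\Lambda_0|\le C\gamma^a$.

Choose $\omega_1>0$ such that $\arg\Lambda_0\ge\pi(s+s(a))/4$ on $(0,\omega_1]$. We always have $-\pi s/2\le\arg S\le0$. Choose $\theta$ so small that $\arg S\ge-\omega_1/4$ on $[\omega_1,\pi]$ for all $\gamma$. As $\arg(1-z)=(\pi-\omega)/2$, we get

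$$\Big|\arg\frac{\Lambda_0S}{1-z}\Big|\le\frac\pi2-c.$$

Also, $|S|\asymp d^{-s}$, and the three upper bounds follow.

For $\omega\ge\gamma$, both $\Lambda/\Lambda_0$ and $(1-e^\gamma z)/(1-z)$ equal $1+O((\gamma/\omega)^a)$. Thus $\operatorname{Re}(\overline\Pi\Lambda)\ge cd^{1+s+a}$ for $\omega\ge C_0\gamma$, if $C_0$ is large. For $\omega<C_0\gamma$, both $|\Pi\Lambda|$ and $d^{1+s+a}$ are $O(\gamma^{1+s+a})$. □

**Theorem 5.** *Assume (A1) and (A2). Let $0<a<1$ and $0<s<s(a)$. For suitable $\theta,\delta$ depending only on $\varphi,a,s$, Algorithm 1 returns a point within $\varepsilon$ of $k_*$. It uses at most $CT\log(2TR/\varepsilon)$ evaluations of $F$ and of resolvents of $B$, where*

$$T=1+\kappa^{1/(1+s)}+m^{2/(1+s-a)}.\tag{13}$$

*Proof.* Take $\theta$ from Lemma 4, and consider a run in which all tests succeed. Put

$$v^n=x^n-k^{n+1}\in\alpha(F+B)y^n,\qquad e^n=y^n-k^{n+1}.$$

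Since $x^n-y^n=v^n-e^n$, the test (9) gives $\|e^n\|\le2\delta\|v^n\|+2\rho$. Let $\tilde v_n=e^{\gamma n}v^n$ and $\tilde e_n=e^{\gamma n}e^n$ for $1\le n\le N$, and extend both by zero. Then

$$\|\tilde e\|\le2\delta\|\tilde v\|+C\rho\gamma^{-1/2}e^{\gamma N}.\tag{14}$$

Step 1 gives $k^{n+1}-k^n=-v^n-\sum_{j=1}^{n-1}\theta_jv^{n-j}$. With $u$ as in Lemma 3, this reads

$$(1-e^\gamma z)(u-\tilde e)=-S\tilde v+f\qquad\text{at indices }n\le N,$$

where $f_1=e^\gamma(k^1-k_*)$ and $f_n=0$ otherwise. By causality, $\tilde v$ agrees at these indices with

$$h=-\Pi u+\Pi\tilde e+S^{-1}f.$$

Since $\Lambda u$ vanishes for $n>N$, inequality (12) becomes

$$\langle\Pi u,\Lambda u\rangle+\delta^{-1}\gamma^{1+s+a}\|u\|^2\le\langle\Pi\tilde e+S^{-1}f,\Lambda u\rangle.$$

Put $Y^2=\int_{-\pi}^{\pi}d^{1+s+a}\|\hat u\|^2\,d\omega$. For small $\delta$, Lemma 4 bounds the left side below by $cY^2$. Since $\int d^{s+a-1}\,d\omega\le C$, the Cauchy–Schwarz inequality bounds the right side by $C(\|\tilde e\|+R)Y$. Moreover, $\|\Pi u\|\le CY$, because $a<1+s$. Therefore

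$$Y+\|\tilde v\|\le Y+\|h\|\le C(\|\tilde e\|+R).$$

This constant does not depend on $\delta$. For small $\delta$, (14) thus gives $Y\le C(R+\rho\gamma^{-1/2}e^{\gamma N})$. Fourier inversion yields

$$\|u_N\|\le Y\Big(\int d^{-1-s-a}\,d\omega\Big)^{1/2}\le CY\gamma^{-(s+a)/2}.$$

It follows, again for small $\delta$, that

$$\|y^N-k_*\|\le C\gamma^{-(1+s+a)/2}(Re^{-\gamma N}+\rho)\le2C\delta\varepsilon\le\varepsilon.$$

Finally, (3) implies (9) once $\gamma^{1+s}\kappa\le\delta^2$ and $\gamma^{(1+s-a)/2}m\le\delta^2$. Hence the last value of $\gamma^{-1}$ is at most $CT$. Summing the geometrically increasing lengths of the runs gives the stated cost. □

## 3. Lower Bounds and the Sharp Threshold

In this section, $H$ is infinite-dimensional. A method may be any deterministic procedure that accesses $F$ only through its values, and resolvents of $B$ are free. Let $\Delta$ be the unit simplex of $\mathbb R^n$. Constants do not depend on $n$.

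**Lemma 6.** *There is $\eta_0=\eta_0(\varphi)>0$ with the following property. For each $\eta\in[0,\eta_0]$, there is*

$$\beta=\varphi/\pi-O(\eta^2\log^2\eta),\tag{15}$$

*with $\beta=\varphi/\pi$ when $\eta=0$. Put $p_\eta=2-(2+\eta)\beta$. For every $n$, there are a continuous $\varphi$-sectorial map $F_n:\mathbb R^n\to\Delta$ and a number $\mu\asymp n^{-p_\eta}$ such that:*

1. *$\|F_nx-F_nx'\|^{1+\eta}\le C\|x-x'\|$;*
2. *if $x_j=0$ for all $j\ge i$, then $(F_nx)_j=0$ for all $j>i$;*
3. *the zero $x^*$ of $F_n+\mu I$ satisfies $\frac3{4n}\le-\mu x_j^*\le\frac5{4n}$ for all $j$.*

*Proof.* We construct the inverse of $F_n$ as a sum of two maps on $\Delta$. A map on $\Delta$ is called sectorial if (6) holds in the relative interior for directions whose coordinates sum to zero.

*Step 1: a nonlocal map.* For $v\in\mathbb R^n$ and $\operatorname{Im}\zeta\le0$, define

$$Z_v(\zeta)=\sum_jv_j\int_{j-1}^j(\zeta-t')^{-\beta}\,dt',\qquad\arg(\zeta-t')\in[-\pi,0].$$

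Here $\beta\in(0,1/2)$ will be fixed below. The function $Z_v$ is continuous on the closed lower half-plane and holomorphic inside. For $v\in\Delta$, it has no zeros and its argument lies in $[0,\pi\beta]$.

Let $e_j$ be the coordinate vectors. On the first quadrant, put $\psi(x+iy)=y(y+\eta x)^\eta$. Define

$$G_j^{(1)}(v)=\int_{\mathbb R}\psi(Z_v(t))\operatorname{Im}\big(e^{-i\pi\beta}Z_{e_j}(t)\big)\,dt.\tag{16}$$

The second factor is nonpositive and vanishes for $t\le j-1$. If $v$ is supported on $\{1,\dots,i\}$, the first factor vanishes for $t\ge i$. For such $v$ and $t\in[i-1,i]$,

$$\operatorname{Im}Z_v=\frac{\sin\pi\beta}{1-\beta}\,v_i(i-t)^{1-\beta},\qquad\operatorname{Im}(e^{-i\pi\beta}Z_{e_i})=-\frac{\sin\pi\beta}{1-\beta}\,(t-i+1)^{1-\beta}.$$

Since $\psi\ge y^{1+\eta}$, there is $c_0>0$ such that

$$G^{(1)}_i(v)\le-c_0v_i^{1+\eta},\qquad G^{(1)}_j(v)=0\quad(j>i).\tag{17}$$

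The integrand of (16) is supported on $[0,n]$, and $|Z_{e_j}(t)|\le C(1+|t-j|)^{-\beta}$. If $(2+\eta)\beta<1$, the inequalities of Hölder and Minkowski give

$$|G_j^{(1)}(v)|\le C\max_l\int_0^n|Z_{e_l}|^{2+\eta}\,dt\le Cn^{p_\eta-1}.\tag{18}$$

*Step 2: its angle.* Put $g=\psi_y+i\psi_x$. At $\xi=x+iy\neq0$,

$$g=(y+\eta x)^\eta\Big(1+\frac{(\eta+i\eta^2)y}{y+\eta x}\Big),$$

and $g=1$ if $\eta=0$. Since $\eta|\xi|\le y+\eta x\le2|\xi|$, for $\eta\le1/10$ we have

$$0\le\arg g\le\eta^2,\qquad|g-\xi^\eta|\le\chi|g|,\qquad\chi=C_1\eta\log(1/\eta),\tag{19}$$

with an absolute constant $C_1$.

Let the coordinates of $u$ and of $h$ sum to zero. Then $Z_u$ and $Z_h$ are $O(|\zeta|^{-1-\beta})$, so Cauchy's theorem gives $\int_{\mathbb R}Z_v^\eta Z_uZ_h\,dt=0$. The derivative of $\psi(Z_v)$ in the direction $u$ is $\operatorname{Im}(gZ_u)$, where $g=g(Z_v)$. Using $2\operatorname{Im}\xi\operatorname{Im}\xi'=\operatorname{Re}(\xi\overline{\xi'}-\xi\xi')$, we obtain

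$$\langle DG^{(1)}(v)u,h\rangle=\frac12\int_{\mathbb R}\operatorname{Re}\big(PZ_u\overline{Z_h}+QZ_uZ_h\big)\,dt,\tag{20}$$

where $P=e^{i\pi\beta}g$ and $Q=-e^{-i\pi\beta}(g-Z_v^\eta)$.

Consider the real bilinear form $\operatorname{Re}(P\xi\overline{\xi'}+Q\xi\xi')$ on $\mathbb C$. Its symmetric part has eigenvalues $\operatorname{Re}P\pm|Q|$, and its skew part has size $|\operatorname{Im}P|$. It therefore satisfies (6) if

$$\operatorname{Re}P>0\quad\text{and}\quad|\operatorname{Im}P|\le\sin\varphi\,\sqrt{|P|^2-|Q|^2}.$$

By (19), this holds for every $t$ if we choose

$$\pi\beta=\arcsin\big(\sqrt{1-\chi^2}\,\sin\varphi\big)-\eta^2.$$

Thus $G^{(1)}$ is $\varphi$-sectorial and (15) holds. For small $\eta_0$, we also have $0<(2+\eta)\beta<1$.

*Step 3: a uniformly monotone map.* Put $S_j=\sum_{l\ge j}v_l^2$ and $G^{(2)}_j(v)=v_jS_j^{\eta/2}$. In the relative interior of $\Delta$,

$$\langle DG^{(2)}(v)u,h\rangle=\sum_jS_j^{\eta/2}u_jh_j+\eta\sum_jv_jS_j^{\eta/2-1}h_j\sum_{l\ge j}v_lu_l.\tag{21}$$

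Write $\|u\|_v^2=\sum_jS_j^{\eta/2}u_j^2$. Since $v_j^2=S_j-S_{j+1}$, comparison with integrals gives

$$\sum_{l\ge j}v_l^2S_l^{-3/4}\le4S_j^{1/4},\qquad\sum_{j\le l}v_j^2S_j^{\eta/2-7/4}\le5S_l^{\eta/2-3/4}.$$

By Cauchy–Schwarz, we obtain the Hardy inequality

$$\sum_jv_j^2S_j^{\eta/2-2}\Big(\sum_{l\ge j}v_lu_l\Big)^2\le4\sum_jv_j^2S_j^{\eta/2-7/4}\sum_{l\ge j}S_l^{3/4}u_l^2\le20\|u\|_v^2.$$

So the last term of (21) has modulus at most $5\eta\|u\|_v\|h\|_v$. For small $\eta_0$, it follows that $G^{(2)}$ is $\varphi$-sectorial and $\langle DG^{(2)}u,u\rangle\ge\|u\|_v^2/2$.

Let $h=v-v'$ with $v,v'\in\Delta$. On the middle half of the segment $[v,v']$, the $l$th coordinate is at least $|h_l|/4$. Also,

$$\sum_jh_j^2\Big(\sum_{l\ge j}h_l^2\Big)^{\eta/2}\ge\int_0^{\|h\|^2}t^{\eta/2}\,dt.$$

Put $G=G^{(1)}+c_0G^{(2)}$. Integrating along the segment, and using continuity at the boundary of $\Delta$, we get

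$$\langle G(v)-G(v'),v-v'\rangle\ge c\|v-v'\|^{2+\eta}.\tag{22}$$

*Step 4: inversion.* Let $F_nx$ be the unique $v\in\Delta$ such that

$$\langle G(v)-x,v'-v\rangle\ge0\qquad\text{for all }v'\in\Delta.\tag{23}$$

Equivalently, $v$ is supported on indices that minimize $G_j(v)-x_j$. Property 1 follows from (22).

To prove sectoriality, add to $G$ the gradient of $-t\sum_j\log v_j$, where $t>0$. The corresponding solution $v^t(x)$ is interior, and it is $C^1$ in $x$ by the implicit function theorem. On the zero-sum subspace, its Jacobian is the inverse of a map satisfying (6), and on constant vectors it vanishes. Hence it satisfies (6). Comparing the two variational inequalities gives $c\|v^t(x)-F_nx\|^{2+\eta}\le tn$. So $F_n$ is a uniform limit of $\varphi$-sectorial maps.

Suppose that $x_j=0$ for $j\ge i$. Let $v$ solve (23) on the face spanned by $e_1,\dots,e_i$. By (17), $G_i(v)\le0=G_j(v)$ for $j>i$. Thus $v$ solves (23) on all of $\Delta$, which proves property 2.

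By (18), we can choose $\mu\asymp n^{-p_\eta}$ such that $\mu|G_j|\le1/(8n)$ on $\Delta$. The vector $v=-\mu x^*\in\Delta$ is supported on indices minimizing $v_j+\mu G_j(v)$. Its coordinates therefore differ by at most $1/(4n)$, which proves property 3. □

Let $\mathcal N(\kappa,m)$ be the least number of evaluations of $F$ with which a deterministic method reduces the error from $3\varepsilon$ to $\varepsilon$. The method must succeed on every problem satisfying (A1) and (A2) with $L=\kappa\mu$ and $M=m\mu\varepsilon$. By scaling, $\mathcal N$ does not depend on $\mu$ or $\varepsilon$.

**Lemma 7.** *For $\eta\in[0,\eta_0]$, $m\ge1$, and large $\kappa$,*

$$\mathcal N(\kappa,m)\ge c\,(\kappa m^\eta)^{1/(p_\eta+\eta/2)}.\tag{24}$$

*Also, $\mathcal N(\kappa,0)\ge c\kappa^{1/p}$.*

*Proof.* Take $k^1=0$, $B=0$, and $F=UF_nU^*+\mu I$, where $U:\mathbb R^n\to H$ has orthonormal columns. Suppose that a method makes $T\le n/2$ queries, and regard its output as query $T+1$.

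After query $i$, choose column $i$ orthogonal to all queries so far and to the earlier columns. Choose the remaining columns orthogonal to all queries as well. By property 2, the answer to query $i$ depends only on the first $i$ columns. The construction is therefore consistent.

The output is orthogonal to at least $n/2$ columns. By property 3, its distance from $k_*=Ux^*$ exceeds

$$\varepsilon:=\frac1{2\mu\sqrt n},\qquad\text{while}\quad\|k_*\|\le3\varepsilon.\tag{25}$$

By property 1, condition (3) holds with $M=m/(2\sqrt n)$ and $L=\mu+CM^{-\eta}$. Hence

$$L/\mu\le1+Cn^{p_\eta+\eta/2}m^{-\eta}.$$

Taking the largest $n$ for which the right side is at most $\kappa$ proves (24). When $\eta=0$, we may take $M=0$. □

**Theorem 8.** *Let $0<\varphi<\pi/2$, $p=2-2\varphi/\pi$, and $\sigma_*=1-1/p$.*

1. *If $0\le\sigma\le\sigma_*$, then both $\mathcal N(\kappa,0)$ and $\mathcal N(\kappa,\kappa^{\sigma/2})$ equal $\kappa^{1/p+o(1)}$ as $\kappa\to\infty$.*
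2. *If $\sigma>\sigma_*$, there is $c_\sigma>0$ such that $\mathcal N(\kappa,\kappa^{\sigma/2})\ge\kappa^{1/p+c_\sigma}$ for all large $\kappa$.*
3. *There are $c,C,h_0>0$, depending only on $\varphi$, such that for $\sigma=\sigma_*+h$ with $0<h\le h_0$, and all large $\kappa$,*

$$\kappa^{1/p+ch^2/\log^2h}\le\mathcal N(\kappa,\kappa^{\sigma/2})\le\kappa^{1/p+Ch^2}.$$

*Algorithm 1 attains the upper bounds.*

*Proof.* We first prove part 3. Take $a=1-2ph$ and $s=s(a)-h^2$. By (8), $1+s=p+O(h^2)$. For small $h$,

$$\sigma(1+s)=p-1+ph+O(h^2)\le1+s-a.$$

Thus $T\le3\kappa^{1/(1+s)}$ in (13), and Theorem 5 gives the upper bound.

For the lower bound, (15) gives

$$p_\eta+\eta/2=p(1+\sigma_*\eta/2)+O(\eta^2\log^2\eta).$$

The exponent of $\kappa$ in (24) is therefore

$$\frac{1+\sigma\eta/2}{p_\eta+\eta/2}=\frac1p+\frac{h\eta/2-O(\eta^2\log^2\eta)}{p+O(\eta)}.$$

Choosing $\eta=c_1h/\log^2h$ with small $c_1>0$ proves part 3.

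Since $\mathcal N$ is nondecreasing in $m$, part 2 follows. Letting $h\downarrow0$ and using the bound on $\mathcal N(\kappa,0)$ proves part 1. □

For example, take $m^2=\kappa^{1/p}$. The smooth cost and the nonsmooth cost $m^2$ are then both $\kappa^{1/p+o(1)}$. Since $1/p>\sigma_*$, their combination costs polynomially more.

We now remove strong monotonicity. Let $0<\nu<1$, and assume that:

- $F$ is $\varphi$-sectorial and $\|Fx-Fy\|\le L_\nu\|x-y\|^\nu$;
- $B$ satisfies (A2);
- problem (1) has a solution within distance $R$ of $k^1$.

Put $X=L_\nu R^\nu/\varepsilon\ge2$. Let $E(\nu)$ be the supremum of all $E$ for which a deterministic method can find $y$ and $v\in(F+B)y$ with $\|v\|\le\varepsilon$, using $O(X^{1/E})$ evaluations on every such problem.

**Theorem 9.** *For $0<\varphi<\pi/2$ and $0<\nu<1$,*

$$E_0(\nu):=\sup_{0<a<1}\frac{(1+\nu)(1+s(a))-(1-\nu)a}{2}\ \le\ E(\nu)\ <\ \frac{1-\nu}2+\nu p.\tag{26}$$

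*In particular, $E_0(\nu)>(1+\nu)/2$ whenever $\nu>e^{-\pi\cot\varphi}$. For $\nu$ close to $1$, with constants depending only on $\varphi$,*

$$c(1-\nu)^2\le E(\nu)-\Big(\frac{1+3\nu}2-\frac{(1+\nu)\varphi}\pi\Big)\le C(1-\nu)^2\log^2(1-\nu).\tag{27}$$

*Proof.* Fix $a$ and $0<s<s(a)$. Put

$$q=(1+s-a)/2,\qquad E'=\nu(1+s)+(1-\nu)q,\qquad T=X^{1/E'}.$$

Condition (3) holds with $M=\varepsilon T^q$ and $L=L_\nu^{1/\nu}M^{1-1/\nu}$. For these values, $LR/\varepsilon=T^{1+s}$.

Let $A=F+B$, $\lambda_j=2^{-j}R/\varepsilon$, and $J=\lceil\nu^{-1}\log_2X\rceil$. Starting from $z^0=k^1$, use Algorithm 1 to compute $z^{j+1}$ within $\lambda_j\varepsilon/J$ of $(I+\lambda_jA)^{-1}z^j$, for $0\le j<J$.

The Yosida approximation $A_\lambda$ is $1/\lambda$-Lipschitz and satisfies $\|A_\lambda x\|\le\operatorname{dist}(0,Ax)$. Therefore

$$\|A_{\lambda_0}z^0\|\le\varepsilon,\qquad\|A_{\lambda_{j+1}}z^{j+1}\|\le\|A_{\lambda_j}z^j\|+2\varepsilon/J.$$

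So subproblem $j$ has initial error at most $3\lambda_j\varepsilon$. Its parameters satisfy $\mu=1/\lambda_j$, $\kappa\le1+T^{1+s}$, and $m=JT^q$. By Theorem 5, the total cost is $T$ times a power of $\log X$, up to a constant.

Finally, put $\lambda=\lambda_J$, so that $L_\nu(\lambda\varepsilon)^\nu\le\varepsilon$. Let $y=(I+\lambda B)^{-1}(z^J-\lambda Fz^J)$. The point $\bar z=(I+\lambda A)^{-1}z^J$ equals $(I+\lambda B)^{-1}(z^J-\lambda F\bar z)$ and lies within $3\lambda\varepsilon$ of $z^J$. Hence $\|y-\bar z\|\le3\lambda\varepsilon$. It follows that

$$v=(z^J-y)/\lambda+Fy-Fz^J\in Ay,\qquad\|v\|\le12\varepsilon.$$

Rescaling $\varepsilon$ gives $E(\nu)\ge E'$. Letting $s\uparrow s(a)$ proves the first inequality in (26).

For the second, take $F=UF_nU^*$ and $B=\mu I$ in the proof of Lemma 7, with $\eta\le\min\{\eta_0,1/\nu-1\}$. Since $F$ is bounded, property 1 makes it $\nu$-Hölder with a constant independent of $n$. By (25), we may take $R\asymp n^{p_\eta-1/2}$, and after $n/2$ queries the residual still exceeds $1/(2\sqrt n)$. Thus

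$$E(\nu)\le(1-\nu)/2+\nu p_\eta.\tag{28}$$

By (15), $p_\eta<p$ for small $\eta>0$, which completes (26).

Letting $a\downarrow0$ and using (8) shows that $E_0(\nu)>(1+\nu)/2$ when $\tanh(\frac\pi2\cot\varphi)>(1-\nu)/(1+\nu)$. This condition is equivalent to $\nu>e^{-\pi\cot\varphi}$.

For the lower estimate in (27), take $a=1-c_1(1-\nu)$ in (26), with small $c_1>0$, and use (8). For the upper estimate, take $\eta=1/\nu-1$ in (28) and use (15). □

**Remark 10.** The upper bounds apply to $\ell$-cyclically monotone operators with $\varphi=\pi/\ell$. For $\ell=3,4,5$, acceleration beyond $(1+\nu)/2$ is guaranteed for $\nu\ge0.17$, $0.05$, and $0.014$, respectively. The lower bounds are proved for the sectorial class, and we do not claim them for its cyclically monotone subclass.

## 4. Application to Image Recovery

Let $b=\mathcal Ak+w$ be a blurred image in a finite-dimensional space. For heavy-tailed noise $w$, a natural data term is

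$$f(k)=\frac1{1+\nu}\|\mathcal Ak-b\|_{1+\nu}^{1+\nu},\qquad0<\nu<1,$$

whose gradient is $\nu$-Hölder. Let $W$ be an injective linear transform, and let $\mathcal D$ be a denoiser with Lipschitz constant $r\in(0,1)$. Its Jacobian need not be symmetric. Consider (1) with

$$F(k)=\nabla f(k)+W^*(I-\mathcal D)(Wk),\qquad B=\partial g,$$

where $g$ is proper, convex, and lower semicontinuous.

After mollification, the Jacobians of $I-\mathcal D$ have numerical range in the disc $|\xi-1|\le r$. Hence $F$ is sectorial with $\varphi=\arcsin r$. It is also strongly monotone, and it satisfies (3) for every $M\in(0,1]$ with $L=O(M^{1-1/\nu})$.

Theorem 5 holds for all these pairs at once, because the algorithm uses none of them. With $q$ and $E'$ as in the proof of Theorem 9, take $T=\varepsilon^{-(1-\nu)/E'}$ and $M=\varepsilon T^q$. This shows that, for each $E<E_0(\nu)$ and suitable $a,s$, Algorithm 1 reaches error $\varepsilon$ in $O(\varepsilon^{-(1-\nu)/E})$ evaluations. When $\nu>e^{-\pi\cot\varphi}$, this improves the exponent $2(1-\nu)/(1+\nu)$ given by the monotone bound in (4). The comparison is theoretical, and we report no numerical experiments.

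## 5. Conclusion

We have shown that Tseng's method with fractional inertia and a linesearch can accelerate sectorial inclusions whose forward operator is neither a gradient nor Lipschitz. For deterministic methods in infinite dimension, the Lipschitz complexity exponent $1/p$ is retained for $m^2=\kappa^\sigma$ exactly when $\sigma\le1-1/p$. Smooth and nonsmooth complexities therefore fail to add at every angle strictly between $0$ and $\pi/2$.

We have not determined $E(\nu)$ exactly for fixed $\nu<1$. It also remains open whether any acceleration is possible when $0<\nu\le e^{-\pi\cot\varphi}$.
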